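# Mixed-Implicit Gradient Methods and the Complexity of Nonsmooth Minty Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for adversarial training (AT) under Minty-type conditions need a smooth loss, or at least a weakly convex-weakly concave one. Networks with ReLU or max-pooling give neither. We remove this requirement and determine the cost of doing so. Consider a $G$-Lipschitz nonconvex-nonconcave minimax problem in dimension $d$ with a Minty solution within distance $R$ of the initial point. We prove that, up to logarithmic factors, the number of gradient queries needed to find an $(r,\varepsilon)$-Goldstein stationary point is

$$\min\{d,\;R^2/r^2\}\cdot\min\{d,\;G^2/\varepsilon^2\}.$$

The upper bound is deterministic, and the lower bound holds for all randomized algorithms. In high dimension the two agree up to a constant, and the optimal rate is also attained with one training example per query. At inverse-polynomial accuracy the complexity reaches $\widetilde\Theta(d^2)$, although $\widetilde O(d)$ queries suffice if the problem is either smooth or convex-concave.

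## 1 INTRODUCTION

Adversarial training (AT) defends a neural network against small input perturbations by fitting it to the worst ones (Madry et al., 2018). For examples $(x_i,y_i)$, weights $w$ and a loss $\ell$, it solves

$$\min_w\ \max_{\|\delta\|_\infty\le\epsilon_{\rm adv}}\ \frac1n\sum_{i=1}^n\ell(x_i+\delta_i,y_i,w). \tag{1}$$

The objective is neither convex in $w$ nor concave in $\delta$. Without further structure, finding even a stationary point of such a problem takes exponentially many queries (Bernasconi et al., 2026).

A standard structural assumption is the Minty variational inequality (MVI). Kim and Seo (2022) showed that under its weak form, their semi-implicit hybrid gradient methods (SI-HGs) reduce the squared stationarity measure at rate $O(1/K)$. They also identified two obstacles to applying this result. The analysis needs Lipschitz gradients, which ReLU networks do not have, and each update of $w$ needs a full gradient.

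Smoothness plays a central role in such proofs. The MVI condition only says that the gradient field does not push away from a solution, so gradient descent ascent may circle forever. Progress comes from a look-ahead step, which relies on the gradient at a nearby point resembling the current gradient. When gradients jump, the look-ahead can fail completely.

We study this situation for the problem

$$\min_{w\in W}\ \max_{\delta\in\Delta}\ \phi(w,\delta), \tag{2}$$

where $W$ and $\Delta$ are convex and $\phi$ is merely Lipschitz. As in nonsmooth minimization, we seek a point near which some average of gradients is small. Our contributions are as follows (see also Table 1).

- **Mixed-implicit gradient methods (MIGs).** We replace the implicit step by a probability distribution on a small ball. Such a distribution can be computed for every bounded field, continuous or not. The deterministic method achieves the product bound in the abstract (Theorem 2).
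- **Application of MIGs to AT.** The stochastic method needs $O(G^2R^2/(r^2\varepsilon^2))$ single-example gradients (Theorem 1). For fixed $r$, this is the $O(1/K)$ rate for the squared measure, without smoothness and without full gradients.
- **A matching lower bound.** No randomized algorithm improves on the product bound by more than logarithmic factors, even with exact values and gradients (Theorem 4). Thus the cost of nonsmoothness and the cost of nonconvexity multiply, and their product can be quadratic in the dimension.

**Table 1.** Guarantees under Minty-type conditions. The first three rows use the stationarity notion of their own function class, and the last three use Goldstein stationarity. The first row counts iterations, each containing an implicit step. Theorems 1 and 2 also cover the weak MVI with $\rho\le r\varepsilon/(12G^2)$.

| Result | Objective | Gradients | Complexity |
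|---|---|---|---|
| Kim and Seo (2022) | smooth | full in $w$ | $O(\varepsilon^{-2})$ |
| Anagnostides et al. (2025) | smooth | exact | $\mathrm{poly}(d,\log(1/\varepsilon))$ |
| Liu et al. (2021) | weakly convex-weakly concave | stochastic | $O(\varepsilon^{-6})$ |
| Theorem 1 | Lipschitz | stochastic | $O(G^2R^2/(r^2\varepsilon^2))$ |
| Theorem 2 | Lipschitz | exact | $\widetilde O(\min\{d,R^2/r^2\}\min\{d,G^2/\varepsilon^2\})$ |
| Theorem 4 | Lipschitz | exact | $\widetilde\Omega(\min\{d,R^2/r^2\}\min\{d,G^2/\varepsilon^2\})$ |

## 2 RELATED WORK

**Minty Conditions.** Dang and Lan (2015) analyzed extragradient methods for Lipschitz and Hölder fields with a Minty solution. Diakonikolas et al. (2021) introduced the weak MVI condition. Anagnostides et al. (2025) combined extragradient steps with the ellipsoid method to obtain a polynomial-time algorithm for Lipschitz fields.

The closest nonsmooth result is that of Liu et al. (2021). They assume weak convexity and weak concavity, which make proximal subproblems strongly monotone. This assumption already fails for $w\mapsto-\max\{w,0\}$. We know of no earlier polynomial bound for general Lipschitz objectives under the MVI condition.

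**Goldstein Stationarity.** Zhang et al. (2020) gave a dimension-free randomized method for finding stationary points of Lipschitz functions in the sense of Goldstein (1977). Cutkosky et al. (2023) obtained the optimal stochastic rate by letting an online learner choose displacements in a small ball. Both analyses measure progress by the objective value, which is not a potential function for (2).

For minimization, deterministic methods cannot be dimension-free (Jordan et al., 2023). Further lower bounds appear in Ding and Yuan (2026) and Kornowski (2026). Goldstein-type notions have also been studied for nonconvex-concave problems (Shi and Luo, 2026) and for two-player Lipschitz games (arXiv:2612.42792).

**Techniques.** Our mixed step is an accuracy certificate (Nemirovski et al., 2010), or equivalently a solution of an expected variational inequality (Zhang et al., 2025), on a small ball. The use of online learning on that ball follows Cutkosky et al. (2023). Our outer loops adapt the ball-proximal method (Gruntkowska et al., 2025), hyperplane projection (Solodov and Svaiter, 1999), and the strict cuts of Anagnostides et al. (2025).

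The lower bound uses a chain of hidden targets, in the spirit of Carmon et al. (2020), and the hidden-sign functions of Nemirovski and Yudin (1983) and Braun et al. (2017). Its new element is a mechanism that poses a fresh hidden-sign problem in the same coordinates at every stage, while preserving the MVI condition.

## 3 PRELIMINARIES

**Notations.** We write $z=(w,\delta)\in\mathbb R^d$ and $Z=W\times\Delta$. The set $Z$ is closed and convex with nonempty interior. Its projection is $\Pi_Z$ and its normal cone is $N_Z$. Norms are Euclidean unless marked, and $B(z,r)$ is a closed ball. We put

$$S(z)=Z\cap B(z,r),\qquad [t]_a^b=\min\{b,\max\{a,t\}\}.$$

With $\partial\phi$ denoting the Clarke subdifferential, the gradient field and the saddle subdifferential are

$$H(z)=\{(a,-b):(a,b)\in\partial\phi(z)\},\qquad F(z)=H(z)+N_Z(z).$$

**Nonsmooth Minimax Optimization.** The Goldstein enlargement of $F$ is

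$$F_r(z)=\overline{\operatorname{conv}}\bigcup_{u\in S(z)}F(u).$$

The norm of a set is the infimum of the norms of its elements. A point $z\in Z$ is **$(r,\varepsilon)$-stationary** if $\|F_r(z)\|\le\varepsilon$.

**Assumption 1.** $\|g\|\le G$ for all $z\in Z$ and $g\in H(z)$.

**Assumption 2.** There is $z^*\in Z$, within distance $R$ of the initial point $z^0\in Z$, such that

$$\langle g,z-z^*\rangle\ge-\kappa\qquad\text{for all }z\in Z,\ g\in H(z).$$

The case $\kappa=0$ is the MVI condition. The weak MVI condition used by Kim and Seo (2022) has right-hand side $-\frac\rho2\|g\|^2$, so it implies Assumption 2 with $\kappa=\rho G^2/2$. We assume throughout that $R\ge2r$ and $G\ge2\varepsilon$.

An *exact oracle* returns $\phi(z)$ and one element of $H(z)$. A *stochastic oracle* returns, with fresh randomness at each call, a vector with mean $h(z)\in H(z)$ and second moment at most $G^2$. Our upper bounds never use function values. They hold for any nonempty-valued field $H$ satisfying the two assumptions.

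## 4 MIXED-IMPLICIT GRADIENT METHODS (MIGs)

An implicit step from $z$ with trust region $S(z)$ asks for $u\in S(z)$ and $g\in H(u)$ such that $\langle g,u-u'\rangle\le0$ for all $u'\in S(z)$. With no continuity, shrinking the region does not make this problem easier. We therefore ask for the inequality only on average.

A **mixed step at $z$ with error $E$** consists of points $u_t\in S(z)$, oracle answers $\hat g_t$ at these points, and probability weights $\lambda_t$, such that

$$\sum_t\lambda_t\langle\hat g_t,u_t-u\rangle\le E\qquad\text{for all }u\in S(z). \tag{3}$$

Given a mixed step, let $\hat g=\sum_t\lambda_t\hat g_t$, and let $u^+$ minimize $\langle\hat g,\cdot\rangle$ over $S(z)$. Since $z\in Z$ is interior to $B(z,r)$, the optimality conditions provide $\gamma\in N_Z(u^+)$ and $s\ge0$ with

$$\hat g+\gamma=\frac sr\,(z-u^+),\qquad s\,(\|z-u^+\|-r)=0. \tag{4}$$

In particular $s=\|\hat g+\gamma\|$. A small $s$ certifies stationarity. When $s$ is large, Assumption 2 forces $u^+-z$ to point toward $z^*$.

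**Stochastic MIG (SMIG).** SMIG computes the mixed step by stochastic gradient descent ascent confined to the ball. It then samples the gradients again, so that the step size does not bias the outer update.

> **Algorithm 1: SMIG**
>
> **Input:** $z^0,r,\varepsilon,K,T$, and $\eta=r/(G\sqrt T)$.
>
> For $k=0,\dots,K-1$:
> 1. Set $u_1=z^k$. For $t=1,\dots,T$, query $\hat g_t$ at $u_t$ and set $u_{t+1}=\Pi_{S(z^k)}[u_t-\eta\hat g_t]$.
> 2. With $\lambda_t=1/T$, compute $u^+,\gamma,s$ from (4).
> 3. Query $u_1,\dots,u_T$ again, and let $\tilde g$ be the average answer.
> 4. Set $z^{k+1}=\Pi_Z[z^k-\sigma(\tilde g+\gamma)]$, where $\sigma=r/(2\max\{s,\varepsilon\})$.

All proofs are in Appendix B.

**Theorem 1.** *Under Assumptions 1 and 2, SMIG satisfies*

$$\frac1K\sum_{k=0}^{K-1}\Pr\big[\|F_r(z^k)\|>\varepsilon\big]\le\frac{2R^2}{r^2K}+\frac{7G}{\varepsilon\sqrt T}+\frac{2\kappa}{r\varepsilon}.$$

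*If $\kappa\le r\varepsilon/24$, then $O(G^2R^2/(r^2\varepsilon^2))$ stochastic queries suffice for a uniformly chosen iterate to be $(r,\varepsilon)$-stationary with probability at least $3/4$.*

**Deterministic MIG (DMIG).** With an exact oracle, no second batch is needed and the method can detect success.

> **Algorithm 2: DMIG**
>
> **Input:** $z^0,r,\varepsilon$.
>
> For $k=0,1,\dots$:
> 1. Compute a mixed step at $z^k$ with error $r\varepsilon/8$, and compute $u^+,s$ from (4).
> 2. If $s\le\varepsilon$, return $z^k$.
> 3. Set $z^{k+1}=u^+$.

Line 1 can use the inner loop of SMIG. In low dimension, line 1 and line 3 can each be replaced by a cutting-plane routine (Appendix A). We choose the cheaper option for each line separately.

**Theorem 2.** *Under Assumptions 1 and 2 with $\kappa\le r\varepsilon/8$, DMIG returns an $(r,\varepsilon)$-stationary point after*

$$O\Big(\min\Big\{\frac{R^2}{r^2},\ d\log\frac Rr\Big\}\cdot\min\Big\{\frac{G^2}{\varepsilon^2},\ d\log\frac G\varepsilon\Big\}\Big)$$

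*exact queries.*

Hence the MVI condition permits a method that is both deterministic and dimension-free, which is impossible for general Lipschitz minimization.

In the two classical special cases, a single factor of $d$ suffices.

**Corollary 3.** *Suppose Assumptions 1 and 2 hold with $\kappa=0$.*

*(a) If $H$ is single-valued and $L$-Lipschitz, with $LR\ge2\varepsilon$, then $O(\min\{L^2R^2/\varepsilon^2,\ d\log(LR/\varepsilon)\})$ queries suffice to find $u$ with $\|F(u)\|\le2\varepsilon$.*

*(b) If $\phi$ is convex-concave on $\mathbb R^d$, then $O(d\log(GR/(r\varepsilon)))$ queries suffice to find an $(r,\varepsilon)$-stationary point.*

Part (a) contains the familiar $O(1/K)$ rate for smooth problems.

### 4.1 Applying MIGs to AT

Suppose the loss in (1) is $G$-Lipschitz jointly in the weights and the perturbation. This holds for ReLU and max-pooling networks with a Lipschitz output loss and bounded weights.

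Draw one example $i$ and compute its gradients. Return $\nabla_w\ell$ in the $w$ coordinates, $-\nabla_{\delta_i}\ell$ in block $i$, and zero elsewhere. Wherever all $n$ losses are differentiable, this is a stochastic oracle.

The remaining points form a null set. To avoid it, replace each query point $u_t$, in both batches, by $(1-\zeta)u_t+\zeta u_t'$, where $u_t'$ is uniform in $S(z^k)$. The new point lies in $S(z^k)$ and is within $2\zeta r$ of $u_t$. The proof of Theorem 1 then applies with $\kappa+2\zeta rG$ in place of $\kappa$, for any $\zeta\in(0,1)$.

## 5 A MATCHING LOWER BOUND

DMIG solves a new inner problem at each outer iteration. One might expect that the information gathered along the way could be reused, especially once the number of queries exceeds the dimension. Our main result rules this out.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $d$, $R/r$ and $G/\varepsilon$ be at least $C$. For every randomized algorithm making at most*

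$$c\,\min\Big\{\frac{R^2}{r^2},\ \frac d{\log d}\Big\}\cdot\min\Big\{\frac{G^2}{\varepsilon^2},\ d\Big\}$$

*queries, there are a $G$-Lipschitz function $\phi$ on $\mathbb R^d$, satisfying Assumption 2 with $\kappa=0$, and an exact oracle for it, such that the output is $(r,\varepsilon)$-stationary with probability less than $1/4$. This holds both without constraints and with $\delta$ restricted to a suitable $\ell_\infty$ ball.*

Theorems 2 and 4 determine the complexity up to logarithmic factors. Two regimes deserve mention.

- When $d$ is large, the complexity is $\Theta(G^2R^2/(r^2\varepsilon^2))$. Exact gradients give no advantage over stochastic ones, and randomization gives no advantage over determinism.
- When $R/r$ and $G/\varepsilon$ lie between $\sqrt d$ and $\mathrm{poly}(d)$, the complexity is $\widetilde\Theta(d^2)$. Corollary 3 shows that this needs both nonsmoothness and the failure of convex-concavity.

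**The construction.** The two players alternately own $2N$ short registers. Each register has a hidden target, and a stationary point requires all targets to be reached.

The target of each odd register is guarded by a lock. The lock opens only when a workspace vector $p\in\mathbb R^M$ enters a hidden orthant, which takes $\Omega(M)$ queries to find. Once the register reaches its target, its lock is switched off and the maximizer is pulled toward the next target. The maximizer's arrival switches on a new lock in the same workspace. This forces $\Omega(NM)$ queries in dimension only $\widetilde O(N)+M$.

Different locks pull $p$ in different directions, whereas the MVI condition needs a single center. We place that center at $p=0$. The gain from entering an orthant is the depth of entry divided by the register's distance to its target. This ratio is unchanged by dilation about the Minty solution, so the outward force on $p$ is exactly offset by the force on the register.

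## 6 A DISCUSSION ON THE LIMITATIONS OF THIS WORK

### 6.1 Theoretical Assumptions

We have removed smoothness, but we do not prove that a given network satisfies Assumption 2. The weak MVI condition is covered only for $\rho=O(r\varepsilon/G^2)$, so a fixed $\rho>0$ limits the accuracy we can guarantee.

Some restriction on $\kappa$ is necessary. Every problem on a bounded set satisfies Assumption 2 with $\kappa=G\operatorname{diam}Z$, including the exponentially hard problems of Bernasconi et al. (2026). We do not locate the exact threshold.

### 6.2 Per-Iteration Costs

Our bounds count oracle calls. SMIG also projects onto $S(z)$, and this projection couples the blocks of $\delta$. The cutting-plane variants compute centroids, which is expensive. We have not optimized constants or run experiments.

### 6.3 Remaining Gaps

In low dimension, Theorems 2 and 4 differ by logarithmic factors. The stochastic bound is shown to be optimal only in high dimension.

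## 7 CONCLUSION

The Minty condition makes nonconvex-nonconcave minimax optimization tractable even when the gradient field is discontinuous. The query complexity is, up to logarithms, the cost of a smooth Minty problem multiplied by the cost of a nonsmooth convex problem. Mixed-implicit steps attain this product, and a reusable system of locks shows that it cannot be avoided.

---

## A PSEUDOCODES

> **Algorithm 3: cutting-plane version of line 1 of DMIG, at a point $z$**
>
> Set $P_1=S(z)$ and $T=\lceil3d\ln(16G/\varepsilon)\rceil$. For $t=1,\dots,T$:
> 1. Query $\hat g_t$ at the centroid $u_t$ of $P_t$.
> 2. If $\hat g_t=0$, return the point mass at $u_t$.
> 3. Set $P_{t+1}=P_t\cap\{u:\langle\hat g_t,u-u_t\rangle\le0\}$.
>
> Return the weights $\lambda$ that minimize the error in (3).

> **Algorithm 4: DMIG with a cutting-plane outer loop**
>
> Set $C_0=B(z^0,R+r)$. For $k=0,1,\dots$:
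> 1. Let $\bar z^k$ be the centroid of $C_k$, and set $z^k=\Pi_Z[\bar z^k]$.
> 2. Run lines 1 and 2 of DMIG at $z^k$.
> 3. Set $C_{k+1}=C_k\cap\{y:\langle\bar z^k-u^+,\bar z^k-y\rangle\ge0\}$.

## B MISSING PROOFS

We use two published facts.

- A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e<e^{-1/3}$ of its volume (Grünbaum, 1960).
- For Lipschitz $\phi$, the set $\partial\phi(z)$ is the convex hull of the limits of gradients at points tending to $z$. Any null set of points may be ignored in taking these limits (Clarke, 1990, Theorem 2.5.1).

### B.1 One-iteration result for MIGs

**Lemma 5.** *Line 1 of SMIG, with uniform weights, produces a mixed step with error*

$$E=\frac{r^2}{2\eta T}+\frac\eta{2T}\sum_t\|\hat g_t\|^2.$$

*Thus $\mathbb EE\le rG/\sqrt T$, and $E\le rG/\sqrt T$ for an exact oracle. Algorithm 3 produces a mixed step with error $r\varepsilon/8$.*

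*Proof.* For $u\in S(z)$, nonexpansiveness of the projection gives

$$2\eta\langle\hat g_t,u_t-u\rangle\le\|u_t-u\|^2-\|u_{t+1}-u\|^2+\eta^2\|\hat g_t\|^2.$$

Summing and using $\|u_1-u\|\le r$ proves the first claim.

For Algorithm 3, a zero answer gives error zero. Otherwise, put $\zeta=\varepsilon/(16G)$. Grünbaum's inequality gives $\operatorname{vol}P_{T+1}<\zeta^d\operatorname{vol}S(z)$. Hence for every $u\in S(z)$, some point $u+\zeta(u'-u)$ with $u'\in S(z)$ was removed at some step $t$. For that step,

$$\langle\hat g_t,u_t-u\rangle<\zeta\langle\hat g_t,u'-u\rangle\le2\zeta rG=r\varepsilon/8.$$

So $\max_u\min_t\langle\hat g_t,u_t-u\rangle\le r\varepsilon/8$, and the minimax theorem supplies the weights. ∎

**Lemma 6 (One-Iteration Result).** *Consider a mixed step at $z$ with error $E$. Take any $g_t\in H(u_t)$, and set*

$$\bar g=\sum_t\lambda_tg_t,\qquad m=\sum_t\lambda_t\langle\hat g_t-g_t,z-u_t\rangle.$$

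*Then*

$$\|F_r(z)\|\le s+\|\hat g-\bar g\|, \tag{5}$$

$$\langle\bar g+\gamma,z-z^*\rangle\ge rs-E-m-\kappa. \tag{6}$$

*Proof.* Take $g^+\in H(u^+)$. For $\zeta\in(0,1)$, the vector $(1-\zeta)\bar g+\zeta(g^++\gamma/\zeta)$ lies in $F_r(z)$. Letting $\zeta\to0$ gives $\bar g+\gamma\in F_r(z)$, which proves (5).

By Assumption 2 at each $u_t$, followed by (3) at $u=u^+$,

$$\langle\bar g,z-z^*\rangle\ge\sum_t\lambda_t\langle g_t,z-u_t\rangle-\kappa\ge\langle\hat g,z-u^+\rangle-E-m-\kappa.$$

Since $\gamma\in N_Z(u^+)$ and $z^*\in Z$, we also have $\langle\gamma,z-z^*\rangle\ge\langle\gamma,z-u^+\rangle$. Add the two inequalities and use $\langle\hat g+\gamma,z-u^+\rangle=rs$, which follows from (4). ∎

### B.2 Proof of Theorem 1

Fix an iteration, condition on $z=z^k$, and apply Lemma 6 with $g_t=h(u_t)$. Put $\nu=G/\sqrt T$. Orthogonality of martingale differences gives

$$\mathbb E\|\hat g-\bar g\|^2\le\nu^2,\qquad\mathbb E|m|\le r\nu.$$

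Given the first batch, $\sigma$ and $\gamma$ are fixed, and $\tilde g$ has mean $\bar g$ and variance at most $\nu^2$. Hence $\mathbb E\|\tilde g-\hat g\|^2\le2\nu^2$.

Let $\chi=\min\{1,s/\varepsilon\}$, so that $\sigma s=r\chi/2$ and $\sigma\le r/(2\varepsilon)$. By (6) and Lemma 5,

$$\begin{aligned}
\mathbb E\|z^{k+1}-z^*\|^2-\|z-z^*\|^2
&\le-2\,\mathbb E\big[\sigma\langle\bar g+\gamma,z-z^*\rangle\big]+\mathbb E\big[\sigma^2(2s^2+2\|\tilde g-\hat g\|^2)\big]\\
&\le-r^2\,\mathbb E\chi+\frac r\varepsilon(2r\nu+\kappa)+\frac{r^2}2\mathbb E\chi^2+\frac{r^2\nu^2}{\varepsilon^2}.
\end{aligned}$$

Use $\chi^2\le\chi$, take full expectations, and sum over $k$. This gives

$$\frac1K\sum_k\mathbb E\chi_k\le\frac{2R^2}{r^2K}+\frac{4\nu}\varepsilon+\frac{2\nu^2}{\varepsilon^2}+\frac{2\kappa}{r\varepsilon}.$$

By (5), the indicator of $\|F_r(z^k)\|>\varepsilon$ is at most $\chi_k+\|\hat g-\bar g\|/\varepsilon$. The second term has mean at most $\nu/\varepsilon$. The stated inequality follows if $\nu\le\varepsilon$, and it is trivial otherwise.

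For the last claim, take $K=\lceil24R^2/r^2\rceil$ and $T=\lceil(84G/\varepsilon)^2\rceil$. The method makes $2KT$ queries. ∎

### B.3 Proof of Theorem 2

By Lemma 5, line 1 of DMIG costs at most

$$\min\{\lceil64G^2/\varepsilon^2\rceil,\ \lceil3d\ln(16G/\varepsilon)\rceil\}$$

queries. Apply Lemma 6 with $g_t=\hat g_t$, so that $m=0$. If $s\le\varepsilon$, the returned point is stationary by (5).

If $s>\varepsilon$, then $E+\kappa\le rs/4$. Equations (4) and (6) give

$$\|z^k-u^+\|=r,\qquad\langle z^k-u^+,z^k-z^*\rangle\ge3r^2/4.$$

Therefore

$$\|u^+-z^*\|^2\le\|z^k-z^*\|^2-r^2/2. \tag{7}$$

So Algorithm 2 has at most $2R^2/r^2$ unsuccessful iterations.

In Algorithm 4, we have $\|z^k-z^*\|\le\|\bar z^k-z^*\|$. By (7), the vector $a=\bar z^k-u^+$ is nonzero, and

$$2\langle a,\bar z^k-z^*\rangle=\|a\|^2+\|\bar z^k-z^*\|^2-\|u^+-z^*\|^2\ge\|a\|^2+r^2/2\ge r\|a\|.$$

Thus every $C_k$ contains $B(z^*,r/2)$. Comparing volumes shows that there are at most $3d\ln(2+2R/r)$ unsuccessful iterations. Multiplying the smaller outer bound by the inner bound proves the theorem. ∎

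### B.4 Proof of Corollary 3

(a) Take $r=\varepsilon/(16L)$, and let $u_1$ minimize $\langle H(z),\cdot\rangle$ on $S(z)$. For $u\in S(z)$,

$$\langle H(u_1),u_1-u\rangle\le\langle H(u_1)-H(z),u_1-u\rangle\le2Lr^2=r\varepsilon/8.$$

So a mixed step costs two queries. At termination, $\|F(u^+)\|\le s+2Lr\le2\varepsilon$. The outer bounds of Section B.3 complete the proof.

(b) Here $F$ is maximal monotone, so the Minty solution satisfies $0\in F(z^*)$. Put $\mu=\varepsilon/R$, and let $z_\mu$ be the zero of $F+\mu(\cdot-z^0)$. Monotonicity gives $\|z_\mu-z^0\|\le R$, and hence $\|F(z_\mu)\|\le\varepsilon$.

Run Algorithm 3 for the field $H+\mu(\cdot-z^0)$ on $Z\cap B(z^0,R)$ until its error is at most $\mu r^2$. By the proof of Lemma 5, this takes $O(d\log(GR/(r\varepsilon)))$ queries. Inequality (3) at $u=z_\mu$ and strong monotonicity give $\sum_t\lambda_t\|u_t-z_\mu\|^2\le r^2$. So $\sum_t\lambda_tu_t$ is within $r$ of $z_\mu$ and is $(r,\varepsilon)$-stationary. ∎

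### B.5 The hard instance

Fix integers $N\ge1$, $M\ge16$ and $q\ge3\ln(24N^2M)$. The variables are registers $b_1,\dots,b_{2N}\in\mathbb R^q$ and a workspace $p\in\mathbb R^M$. They are split as

$$w=(p,b_1,b_3,\dots,b_{2N-1}),\qquad\delta=(b_2,b_4,\dots,b_{2N}).$$

The set $Z$ is either the whole space or $\{\|\delta\|_\infty\le2\}$, and $z^0=0$.

The hidden data are targets $v_j\in\{\pm q^{-1/2}\}^q$ for all $j$, and sign vectors $\xi_j\in\{\pm1\}^M$ for odd $j$. Put $D_j=\|b_j-v_j\|$, with the conventions $D_0=0$ and $D_{2N+1}=1$.

**Locks.** Define

$$\operatorname{near}(D)=[6-16D]_0^1,\qquad\operatorname{far}(D)=[32D-6]_0^1.$$

The first equals $1$ for $D\le5/16$ and $0$ for $D\ge3/8$. The second equals $0$ for $D\le3/16$ and $1$ for $D\ge7/32$. For odd $j$, set

$$\psi_j=\sqrt M\min_i\xi_{j,i}\,p_i,\qquad c_j=6+[-\psi_j]_0^{\sqrt M}-\frac{[\psi_j]_0^1}{\max\{D_j,3/16\}},$$

$$\Lambda_j=\operatorname{near}(D_{j-1})\operatorname{far}(D_j)\,c_j.$$

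**Pulls.** Let $\alpha(D)=(8-16D)_+$ and $\beta(D)=[D-1/8]_0^4$. Set

$$A_j=\begin{cases}\alpha(D_{j+1}),&j\text{ odd},\\ \max\{\alpha(D_{j-1}),\alpha(D_{j+1})\},&j\text{ even},\end{cases}$$

$$t_j=\min\{A_j,\beta(D_j)\}+(\|b_j\|-2)_+.$$

Let $t_{\rm odd}$ and $t_{\rm even}$ collect the entries of each parity. The objective is

$$\phi=\max_{j\text{ odd}}\Lambda_j+\sqrt M\,(\|p\|_\infty-1)_++\|t_{\rm odd}\|-\|t_{\rm even}\|. \tag{8}$$

**Lemma 7.** *The vector $t=(t_j)$ is $30$-Lipschitz, and $\phi$ is $150\sqrt M$-Lipschitz.*

*Proof.* The change in $t_j$ is at most $17$ times the largest change among $b_{j-1},b_j,b_{j+1}$. So $t$ has Lipschitz constant at most $17\sqrt3\le30$.

Since $M\ge16$, we have $0<c_j\le6+\sqrt M\le2.5\sqrt M$. The function $c_j$ has Lipschitz constant at most $\frac{16}3\sqrt M+(\frac{16}3)^2\le14\sqrt M$. The product of the two gates lies in $[0,1]$ and is $48$-Lipschitz. Hence each $\Lambda_j$, and therefore their maximum, is $134\sqrt M$-Lipschitz. The remaining terms of (8) contribute at most $\sqrt M+60\le16\sqrt M$. ∎

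Call $z$ *regular* if $\phi$ is differentiable at $z$, $\|p\|_\infty\ne1$, and, for all applicable $j$ in $\{1,\dots,2N\}$,

$$D_j\notin\{0,3/16\},\qquad\|b_j\|\ne2,\qquad\psi_j\notin\{-\sqrt M,0,1\}.$$

Almost every point is regular.

For a direction $\theta=(\theta_w,\theta_\delta)$, a dot will denote the one-sided derivative along $(\theta_w,-\theta_\delta)$. Thus $\dot\phi=\langle H(z),\theta\rangle$ at regular points. The one-sided derivative of a finite maximum or minimum equals that of one of its active terms.

Write $\theta_j$ for the component of $\theta$ in register $j$. Call $\theta$ *outward at $z$* if, for every $j$,

$$\langle\theta_j,b_j-v_j\rangle\ge0,\qquad\text{and}\qquad\langle\theta_j,b_j\rangle\ge0\ \text{ whenever }\|b_j\|>2.$$

**Lemma 8.** *Let $\theta$ be outward at a regular point. Both summands of $t_j$ have nonnegative derivative for odd $j$, and nonpositive derivative for even $j$. The quantities $\|t_{\rm odd}\|$, $-\|t_{\rm even}\|$ and, for odd $j$, $\operatorname{near}(D_{j-1})\operatorname{far}(D_j)$ all have nonnegative derivative.*

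*Proof.* We have $\dot D_j\ge0$ for odd $j$ and $\dot D_j\le0$ for even $j$. The same signs hold for the derivative of $\|b_j\|$ when $\|b_j\|>2$. Neighboring registers have opposite parity. The claims follow because $\alpha$ and $\operatorname{near}$ are nonincreasing, $\beta$ and $\operatorname{far}$ are nondecreasing, and the norm is monotone on the nonnegative orthant. ∎

**Lemma 9.** *The point $z^*$ given by $p=0$ and $b_j=v_j$ satisfies the MVI condition, and $\|z^*\|=\sqrt{2N}$.*

*Proof.* At a regular point $z$, take $\theta=z-z^*$. This direction is outward because $\|v_j\|=1$. For odd $j$ we have $\dot\psi_j=\psi_j$ and $\dot D_j=D_j$.

If $D_j<3/16$, then $\Lambda_j$ vanishes near $z$. If $D_j>3/16$, there are three cases:

- For $\psi_j<0$, the quantity $-\psi_j$ increases, so $\dot c_j\ge0$.
- For $0<\psi_j<1$, we have $c_j=6-\psi_j/D_j$, so $\dot c_j=0$.
- For $\psi_j>1$, we have $\dot c_j=1/D_j>0$.

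Since $c_j>0$, Lemma 8 gives $\dot\Lambda_j\ge0$. The second term of (8) also has nonnegative derivative, and Lemma 8 covers the last two terms. Hence $\langle H(z),z-z^*\rangle\ge0$ at regular points. Taking limits and convex combinations extends this to every $z$ and every element of $H(z)$. ∎

**Lemma 10.** *Let $r_0=1/3000$. If $z^\circ\in Z$ has $D_{2N}>1/4$, then $\|F_{r_0}(z^\circ)\|>1/50$.*

*Proof.* A superscript $\circ$ denotes evaluation at $z^\circ$. Let $U$ be the open ball of radius $r_1=1/2880$ around $z^\circ$. We construct one direction $\theta\ne0$ such that

$$\langle H(z),\theta\rangle\ge\|\theta\|/46\qquad\text{at every regular }z\in U. \tag{9}$$

Put $e_j=(b_j^\circ-v_j)/D_j^\circ$ if $D_j^\circ\ge1/16$, and $e_j=0$ otherwise. For $z\in U$, the inequality $D_j\ge1/8$ implies $e_j\ne0$. Whenever $e_j\neq0$,

$$\frac{\langle e_j,b_j-v_j\rangle}{D_j}\ge\frac{D_j^\circ-r_1}{D_j^\circ+r_1}\ge\frac12. \tag{10}$$

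Whenever $\|b_j\|>2$,

$$\frac{\langle e_j,b_j\rangle}{\|b_j\|}\ge\frac{\|b_j\|-1-r_1}{\|b_j\|+1+r_1}\ge\frac14. \tag{11}$$

So any $\theta$ whose register components are nonnegative multiples of the $e_j$ is outward throughout $U$.

*Case 1: some $t_j^\circ\ge1/32$.* Let $P$ be the parity class of that index. Put $\omega_j=t_j^\circ/\|t_P^\circ\|$ for $j\in P$, and $\omega_j=0$ for all other integers $j$. Define

$$\theta_j=(\omega_{j-1}+\omega_j+\omega_{j+1})\,e_j,$$

with zero workspace component. Then $\|\theta\|\le3$.

Let $z\in U$ be regular. We claim that $|\dot t_j|\ge\omega_j/4$ for every $j\in P$ with $t_j>0$.

If $\|b_j\|>2$, this follows from (11) and Lemma 8. Otherwise $D_j<3$ and $t_j=\min\{A_j,\beta(D_j)\}\in(0,3)$. Each active term is then either $\beta(D_j)$ with $1/8<D_j<3$, or $\alpha(D_i)$ for a neighbor $i$ with $5/16<D_i<1/2$. Its slope has magnitude at least $1$, and (10) proves the claim.

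By Lemma 7, $\|t_P-t_P^\circ\|\le1/96\le\|t_P^\circ\|/3$. Using Lemma 8,

$$\dot\phi\ge\sum_{j\in P}\frac{t_j\,|\dot t_j|}{\|t_P\|}\ge\frac14\cdot\frac{\langle t_P,t_P^\circ\rangle}{\|t_P\|\,\|t_P^\circ\|}\ge\frac18.$$

This proves (9) in Case 1.

*Case 2: all $t_j^\circ<1/32$.* In this case $D_j<4$ on $U$ for every $j$.

Suppose $1\le i\le2N$ and $D_i^\circ\le7/16$. Then $\alpha(D_i^\circ)\ge1$, and the smallness of $t_{i-1}^\circ$ and $t_{i+1}^\circ$ implies

$$D_{i-1}^\circ<5/32,\qquad\text{and also}\qquad D_{i+1}^\circ<5/32\ \text{ if $i$ is odd}. \tag{12}$$

Let $J$ be the largest index in $\{0,\dots,2N\}$ with $D_J^\circ\le1/4$. By hypothesis $J<2N$. From (12) we deduce that $J$ is even, that $D_i^\circ<5/32$ for $i<J$, and that $D_i^\circ>7/16$ for $i\ge J+2$.

Put $j=J+1$. Throughout $U$, every earlier lock has $\operatorname{far}=0$, every later lock has $\operatorname{near}=0$, and both gates of lock $j$ equal $1$. So the first term of (8) equals $c_j$ on $U$.

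Set $\theta_j=e_j$, and set the other register components to zero. For workspace coordinate $i$, take

$$\theta_{p,i}=\begin{cases}-\xi_{j,i}/\sqrt M,&\xi_{j,i}\,p_i^\circ\le1/2,\\ +\xi_{j,i}/\sqrt M,&\text{otherwise}.\end{cases}$$

Then $\|\theta\|=\sqrt2$.

Let $z\in U$ be regular. If $|p_i|>1$, then $\theta_{p,i}=\operatorname{sign}(p_i)/\sqrt M$. So the second term of (8) has derivative $1$ when $\|p\|_\infty>1$, and $0$ otherwise.

If $\psi_j<1$, every index attaining the minimum in $\psi_j$ has $\xi_{j,i}p_i<1/4$. Such an index has $\xi_{j,i}p_i^\circ\le1/2$, so $\dot\psi_j=-1$. Also $\dot D_j\ge1/2$ by (10). There are four possibilities:

- If $\psi_j<-\sqrt M$, then $\dot c_j=0$ and $\|p\|_\infty>1$.
- If $-\sqrt M<\psi_j<0$, then $\dot c_j=1$.
- If $0<\psi_j<1$, then $\dot c_j\ge1/D_j\ge1/4$.
- If $\psi_j>1$, then $\dot c_j=\dot D_j/D_j^2\ge1/32$.

Together with Lemma 8, this gives $\dot\phi\ge1/32$ in every case. Since $32\sqrt2<46$, inequality (9) follows.

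*Conclusion.* Because $r_0<r_1$, inequality (9) extends to every element of $H(u)$ for every $u\in B(z^\circ,r_0)$.

In the constrained case, a normal vector at such a $u$ is supported on coordinates of $\delta$ equal to $\pm2$, and has the same signs as those coordinates. The corresponding entries of $b_j^\circ-v_j$ have these signs too. So the normal vector has nonnegative inner product with $\theta$.

Hence every $g\in F_{r_0}(z^\circ)$ satisfies $\langle g,\theta\rangle\ge\|\theta\|/46$, and so $\|g\|\ge1/46$. ∎

### B.6 Proof of Theorem 4

**The oracle.** Given a query $z$, order the workspace coordinates by decreasing $|p_i|$, breaking ties by index. Define the *guess* for coordinate $i$ as $\operatorname{sign}(p_i)$, with $\operatorname{sign}(0)=1$.

Let $O(z)$ be the set of points whose workspace entries are nonzero, have the guessed signs, and have strictly decreasing magnitudes in this order. This set is open and has $z$ in its closure.

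The oracle returns $\phi(z)$ and the lexicographically smallest limit of $(\nabla_w\phi,-\nabla_\delta\phi)$ along differentiability points of $O(z)$ tending to $z$. These limits form a nonempty compact subset of $H(z)$, so this is an exact oracle. Its answer depends only on the values of $\phi$ on $O(z)$ near $z$.

**Lemma 11.** *Choose all hidden data independently and uniformly. An algorithm making at most $NM/4$ queries outputs a point with $D_{2N}\le1/4$ with probability less than $1/4$.*

*Proof.* We run the algorithm against a simulator that reveals the hidden data gradually. At level $l<N$, the simulator has revealed $v_1,\dots,v_{2l}$, the first $l$ sign vectors, and some entries of $\xi_{2l+1}$. It starts at level $0$. At level $N$ it knows everything and answers truthfully.

Consider a query $z$ made at level $l<N$. Let $\tilde\phi$ be obtained from (8) by making the following replacements for every $j>2l$:

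$$\alpha(D_j)\to0,\qquad\operatorname{near}(D_j)\to0,\qquad\operatorname{far}(D_j)\to1.$$

In $\tilde\phi$, we have $t_j=(\|b_j\|-2)_+$ for all $j>2l$, and $\Lambda_j=0$ for all odd $j>2l+1$. So the only term of $\tilde\phi$ involving unrevealed data is $c_{2l+1}$.

The simulator scans the coordinates of $\xi_{2l+1}$ in the order defined by $z$, revealing them as it goes. It stops at the first coordinate that disagrees with its guess.

- If it stops at coordinate $i$, then $\psi_{2l+1}=-\sqrt M|p_i|<0$ throughout $O(z)$. On that set, $c_{2l+1}$ depends neither on $v_{2l+1}$ nor on the unscanned signs.
- If there is no disagreement, all of $\xi_{2l+1}$ is now known. The simulator reveals $v_{2l+1}$ and $v_{2l+2}$, and moves to level $l+1$.

In either case it can compute the oracle's answer for $\tilde\phi$ from revealed data. It returns that answer.

Call a query, or the final output, *lucky* if $D_j\le1/2$ for some target $v_j$ that was unrevealed when the point was chosen. Near a point that is not lucky, $\tilde\phi=\phi$. So the simulated and true runs agree until the first lucky point.

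In the simulated run, each point is independent of the targets that are unrevealed when it is chosen. The inequality $\|b_j-v_j\|\le1/2$ forces $b_j\ne0$ and $\langle b_j/\|b_j\|,v_j\rangle\ge\sqrt3/2$. By Hoeffding's inequality, this has probability at most $e^{-3q/8}$. There are at most $NM$ points, including the output, and $2N$ targets. So a lucky point occurs with probability at most

$$2N^2Me^{-3q/8}\le1/12.$$

Each newly revealed sign disagrees with its guess with probability $1/2$, independently of the past. We may therefore draw these outcomes from a fixed sequence of fair coins. Each query uses at most one new disagreement, and reaching level $N$ requires $NM$ revealed signs. So level $N$ is reached only if the first $NM$ coins contain at most $NM/4$ disagreements. By Hoeffding's inequality, this has probability at most $e^{-NM/8}\le e^{-2}$.

If there is no lucky point and level $N$ is not reached, the true output has $D_{2N}>1/2$. Since $1/12+e^{-2}<1/4$, the lemma follows. ∎

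**Scaling.** Given $d,G,R,r,\varepsilon$, put $\lambda=3000r$ and $q=\lceil3\ln(24d^3)\rceil$. Choose

$$M=\Big\lfloor\min\Big\{\frac{G^2}{(7500\,\varepsilon)^2},\ \frac d2\Big\}\Big\rfloor,\qquad N=\Big\lfloor\min\Big\{\frac{R^2}{2\lambda^2},\ \frac d{4q}\Big\}\Big\rfloor.$$

For $C$ large enough, we have $M\ge16$ and $N\ge1$. Also $q\ge3\ln(24N^2M)$ and $2Nq+M\le d$. Add unused coordinates to $w$ to reach dimension $d$.

Consider the objective $z\mapsto50\varepsilon\lambda\,\phi(z/\lambda)$ on $\lambda Z$, with the correspondingly scaled oracle.

- By Lemma 7, it is $G$-Lipschitz.
- By Lemma 9, it has a Minty solution at distance $\lambda\sqrt{2N}\le R$ from the origin.
- By Lemma 10, every $(r,\varepsilon)$-stationary point $z$ has $D_{2N}(z/\lambda)\le1/4$.

By Lemma 11, an algorithm making at most $NM/4$ queries succeeds with probability less than $1/4$ on average over the hidden data. Hence the same holds for some fixed choice of the hidden data. Finally, for an absolute constant $c>0$,

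$$\frac{NM}4\ge c\,\min\Big\{\frac{R^2}{r^2},\ \frac d{\log d}\Big\}\cdot\min\Big\{\frac{G^2}{\varepsilon^2},\ d\Big\}.\qquad∎$$
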